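# Valid Generalisation and the Smoothness of Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\sigma:\mathbb R\to\mathbb R$ be continuous, and consider feedforward networks with activation function $\sigma$ in which every hidden unit has its own adjustable bias. We say that a network *generalises generically* if every pair (input, parameter vector) in some dense open set has a neighbourhood on which the network validly generalises from approximate interpolation. We prove that all such networks generalise generically if and only if, for every $r$, the function $\sigma$ is $C^r$ on a dense open set. When this is so, the neighbourhoods can be chosen so that the sample length is bounded independently of $\sigma$. When it is not, some network with one input and one hidden layer has infinite pseudo-dimension near every point of a non-empty open set. For one input and one layer of $k$ hidden units, $k-1$ continuous derivatives on a dense open set are necessary, and $3k+2$ are sufficient.

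## 1 Introduction and Definitions

Many conditions on an activation function are known to guarantee that neural networks generalise; see [2, 8, 13, 17], for example. Much less is known about which conditions are necessary. Anthony, Bartlett, Ishai and Shawe-Taylor [1] studied the requirement that *every* function which approximately interpolates a sample should generalise with the same tolerance. They showed that, for bounded classes, this is equivalent to finiteness of the pseudo-dimension and is strictly stronger than learnability. In this paper we determine the continuous activation functions for which networks meet the requirement near generic inputs and parameters.

### 1.1 The problem

Let $\mathcal H$ and $\mathcal C$ be classes of real functions on a set $X$. Following [1], $\mathcal H$ *validly generalises* $\mathcal C$ *from approximate interpolation* if, given $\eta>0$ and $\epsilon,\delta\in(0,1)$, there is a sample length $m_0$ with the following property. For every target $t\in\mathcal C$ and every distribution $\mathcal P$, a random sample of length at least $m_0$ is, with probability at least $1-\delta$, such that each $h\in\mathcal H$ with $|h-t|<\eta$ on the sample satisfies $\mathcal P(|h-t|\ge\eta)<\epsilon$. If $\mathcal C$ is not mentioned, all targets are allowed. We adopt the measurability conventions of [1].

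An *architecture* $\mathcal N$ has an input $x\in\mathbb R^n$, a number $k\ge1$ of hidden units, and a parameter vector $\theta=(w,b)\in\mathbb R^p$, where $b\in\mathbb R^k$ is the vector of biases. It is specified by real polynomials $A_1,\dots,A_{k+1}$. Write $v=(x,w)$. With activation function $\sigma$, the network computes

$$u_j=b_j+A_j(v,y_1,\dots,y_{j-1}),\qquad y_j=\sigma(u_j)\qquad(1\le j\le k),$$

and outputs $f(x,\theta)=A_{k+1}(v,y_1,\dots,y_k)$. This allows any depth, as well as skip connections, products and shared weights. It does not allow shared biases. We write $\mathcal S_k$ for the architecture

$$f(x,\theta)=a_0+\sum_{j=1}^k a_j\sigma(w_jx+b_j)\qquad(x\in\mathbb R),$$

which has $3k+1$ parameters. Throughout, $\sigma$ is continuous.

We call $z=(x,\theta)$ a *point* of the network. The biases can be recovered from $(v,u)$, so $z\mapsto(v,u)$ is a homeomorphism of $\mathbb R^{n+p}$, and we shall often use $(v,u)$ as coordinates. For bounded sets $I\subseteq\mathbb R^n$ and $W\subseteq\mathbb R^p$, let $\mathcal H(I,W)$ be the class of functions $f(\cdot,\theta)$ on $I$ with $\theta\in W$. This class is uniformly bounded.

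**Definition 1** *A network* generalises near *$(x,\theta)$ if $x$ and $\theta$ have bounded open neighbourhoods $I$ and $W$ for which $\mathcal H(I,W)$ validly generalises from approximate interpolation. It* generalises generically *if the open set of such points is dense. The function $\sigma$ is* generically $C^r$ *if it is $C^r$ on a dense open subset of $\mathbb R$, and* generically smooth *if this holds for every $r$.*

### 1.2 Relevance to neural network learning

Each class $\mathcal H(I,W)$ is totally bounded in the uniform norm, and so has finite fat-shattering function and is learnable, whatever $\sigma$ may be. Learnability therefore does not distinguish between continuous activation functions. Valid generalisation does.

The known sufficient conditions come from real geometry. Goldberg and Jerrum [8] treated piecewise polynomial activations. Macintyre and Sontag [17] proved finiteness of the dimension for the standard sigmoid, and for analytic activations when weights and inputs are bounded. Karpinski and Macintyre [13] gave explicit bounds for Pfaffian activations. Finiteness holds whenever $\sigma$ is definable in an o-minimal structure (see [14] for a recent account), and Le Gal [16] showed that this includes the restriction of a typical $C^\infty$ function to a compact interval. These results do not cover all smooth functions, and their bounds depend on the activation or on its algebraic complexity. In the other direction, Sontag [20] constructed an analytic sigmoid for which a small network with unbounded weights has infinite dimension.

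The closest general converse we know of is due to Hieronymi and Walsberg [11]. Their work implies that a continuous $\sigma$ is generically smooth if *every* family of sets first-order definable in $(\mathbb R,<,+,\sigma)$ has finite VC-dimension. That hypothesis is global and allows arbitrary quantifiers. Ours concerns only networks with one input and one hidden layer, on arbitrarily small neighbourhoods. It is weak enough to be equivalent to its conclusion.

## 2 Local Dimension and the Main Result

A class $\mathcal H$ *shatters* $x_1,\dots,x_m$ if, for some thresholds $t_1,\dots,t_m$, the vectors $(\operatorname{sgn}(h(x_i)-t_i))_{i\le m}$ with $h\in\mathcal H$ include all of $\{-1,1\}^m$. The *pseudo-dimension* $\operatorname{Pdim}(\mathcal H)$ is the supremum of such $m$. If it is at most $d$, then Sauer's lemma [18] shows that any $m$ pairs $(x_i,t_i)$ give rise to at most $(m+1)^d$ vectors in $\{-1,1\}^m$.

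By Theorems 2 and 14 of [1], a uniformly bounded class validly generalises if and only if its pseudo-dimension $d$ is finite, and a sufficient sample length is then

$$O\left(\frac1\epsilon\left(d\ln\frac2\epsilon+\ln\frac2\delta\right)\right).\tag{1}$$

For a point $z=(x,\theta)$, let $\operatorname{Pdim}(z)$ be the least pseudo-dimension of $\mathcal H(I,W)$, as $I$ and $W$ range over bounded open neighbourhoods of $x$ and $\theta$. (Grigsby and Lindsey [10] study a different localisation for ReLU networks.) The sets $\{z:\operatorname{Pdim}(z)\le d\}$ are open, and the network generalises near $z$ exactly when $\operatorname{Pdim}(z)$ is finite.

Our main result is as follows.

**Theorem 2** *There is an integer $d(\mathcal N)$ for each architecture $\mathcal N$ such that, for every continuous $\sigma$, the following are equivalent.*

- *(a) $\sigma$ is generically smooth.*
- *(b) For every $\mathcal N$, $\operatorname{Pdim}(z)\le d(\mathcal N)$ on a dense open set.*
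- *(c) Every architecture generalises generically.*
- *(d) For every $k$, the architecture $\mathcal S_k$ generalises generically.*

Note that $d(\mathcal N)$ is chosen before $\sigma$. One bound of the form (1) thus serves locally for all $C^\infty$ activations, and in particular for polynomials of all degrees. The neighbourhoods do depend on $\sigma$, and the dense open set need not have full measure (Proposition 12). Our proof does not give an explicit value of $d(\mathcal N)$ in general, but for one input we can say more.

**Theorem 3** *Let $\sigma$ be continuous.*

*(i) If $\sigma$ is not generically $C^{k-1}$, then $\operatorname{Pdim}(z)=\infty$ on a non-empty open set of points of $\mathcal S_k$.*

*(ii) If $\mathcal N$ has one input and $p$ parameters, and $\sigma$ is generically $C^{p+1}$, then $\operatorname{Pdim}(z)\le p$ on a dense open set.*

Clearly (b) implies (c), and (c) implies (d). Section 3 proves Theorem 3(i), and hence that (d) implies (a). Sections 4 to 6 prove that (a) implies (b), and Section 7 proves Theorem 3(ii). Subintervals are always open and non-empty.

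## 3 The Necessity of Smoothness

We shall obtain infinite dimension from nested sets of parameters. As in [1], it is convenient to work with bands. Say that a family $\{g_\lambda:\lambda\in\Theta\}$ of functions *splits* a collection of subsets of $\Theta$ if there are an input $x$ and a bounded open interval $B$ such that each subset contains a $\lambda$ with $g_\lambda(x)\in B$ and a $\lambda'$ with $g_{\lambda'}(x)\notin\overline B$.

**Lemma 4** *Let $\Theta$ be a non-empty topological space, and let $g_\lambda(x)$ be continuous in $\lambda$ for each $x$. If the family splits every finite collection of non-empty open sets, then it has infinite pseudo-dimension.*

**Proof:** Split $\Theta$, obtaining two non-empty open sets. Split these together, obtaining four, and continue. After $m$ steps we have $m$ inputs and $m$ intervals for which all $2^m$ patterns of 'strictly inside' and 'strictly outside' occur. Taking the endpoints as thresholds, we obtain $2^m$ different vectors in $\{-1,1\}^{2m}$. Pseudo-dimension $d$ would therefore give $2^m\le(2m+1)^d$ for all $m$. □

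**Proposition 5** *Suppose that $\sigma$ is $C^r$ on an open interval $J$ and is $C^{r+1}$ on no subinterval of $J$. Let $k\ge r+2$. Then $J$ has a subinterval $J'$ such that $\operatorname{Pdim}(z)=\infty$ at every point of $\mathcal S_k$ with $u_1,\dots,u_{r+2}\in J'$.*

**Proof:** Put $\tau=\sigma^{(r)}$. For $u\in J$ and $y\ne0$, define $\rho(u,y)$ by

$$\sigma(u+y)=\sum_{i=0}^r\sigma^{(i)}(u)\frac{y^i}{i!}+\rho(u,y)\frac{y^{r+1}}{(r+1)!}.$$

This is continuous in $u$. Integrating in $u$, and applying Taylor's theorem to a primitive of $\sigma$, gives

$$\lim_{y\to0}\int_s^t\rho(u,y)\,du=\tau(t)-\tau(s)\qquad(s,t\in J).\tag{2}$$

The *slopes* on a subinterval $O$ are the numbers $(\tau(t)-\tau(s))/(t-s)$ with $s<t$ in $O$. They form an interval. By (2) and the mean value theorem for integrals,

$(*)$ *if $\alpha$ is a slope on $O$ and $\varepsilon>0$, then for all small $y\neq0$ there is $u\in O$ with $|\rho(u,y)-\alpha|<\varepsilon$.*

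Let $D$ be the set of points $u$ at which the slopes on shrinking neighbourhoods converge to a finite limit. Then $\tau'$ exists on $D$, and its restriction to $D$ is continuous. We claim that, after replacing $J$ by a subinterval, one of the following holds.

1. The slopes are unbounded on every subinterval.
2. $\tau$ is Lipschitz, and two numbers $\alpha<\beta$ are slopes on every subinterval.
3. $\tau$ is Lipschitz, and $D$ is dense in $J$.

If the first fails, shrink $J$ so that $\tau$ is Lipschitz. If $D$ is not dense, Baire's theorem gives $\kappa>0$ and a subinterval on all of whose subintervals the slopes have diameter at least $\kappa$. Among these, choose one whose diameter is within $\kappa/4$ of the infimum, and let its slopes have endpoints $c<c'$. Every number in $(c+\kappa/4,c'-\kappa/4)$ is a slope on each of its subintervals. This proves the claim.

Now suppose that $\operatorname{Pdim}(z)$ is finite at a point with $u_1,\dots,u_{r+2}\in J$. Translating the input and adjusting the biases, we may assume that $x=0$, so that $u_j=b_j$. Finiteness persists under small changes of $z$, so we may assume that all $a_j$ and $w_j$ are non-zero. Units which we do not use are held fixed. They add a fixed function to the output, which does not affect the pseudo-dimension, and we omit them. In each case we apply Lemma 4, using only inputs and parameters arbitrarily close to $z$.

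*Case 1.* We use $r+1$ units. The functions $\sigma',\dots,\sigma^{(r)}$ are linearly independent on every subinterval, since a solution of a linear differential equation with constant coefficients is $C^\infty$. By moving $b_1,\dots,b_r$ slightly, one at a time, we can therefore make the matrix $(w_j^i\sigma^{(i)}(b_j))_{1\le i,j\le r}$ invertible.

Let $b=(b_1,\dots,b_{r+1})$ vary in a small open box $\Theta$, keeping $a_{r+1}$ and the $w_j$ fixed. We can let $a_0,\dots,a_r$ vary continuously and boundedly with $b$ so that the Taylor polynomial $P$ of degree $r$ of the output at $x=0$ is unchanged. The output is then

$$g_b(x)=P(x)+\frac{x^{r+1}}{(r+1)!}S_b(x),\qquad S_b(x)=\sum_{j=1}^{r+1}a_j(b)\,w_j^{r+1}\rho(b_j,w_jx).$$

Take finitely many open boxes in $\Theta$. By $(*)$, there is $K$ such that, for all small $x\ne0$, each box contains a $b$ with $|\rho(b_j,w_jx)|\le K$ for every $j$. At these points $|S_b(x)|<K'$, with $K'$ independent of $x$. The last side of each box carries arbitrarily large slopes. So, by $(*)$ again, for small $x$ we can change $b_{r+1}$ alone, within the box, to obtain $|S_b(x)|>K'$. The boxes are split.

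*Cases 2 and 3.* We use $r+2$ units. Here $\tau$ is differentiable almost everywhere. The functions $\sigma',\dots,\sigma^{(r)},\tau'$ are linearly independent on the points of differentiability in any subinterval. Indeed, a relation involving $\tau'$ would make the Lipschitz function $\tau$ continuously differentiable, and other relations are excluded as before. Move $b_1,\dots,b_{r+1}$ slightly to points of differentiability at which $(w_j^i\sigma^{(i)}(b_j))_{1\le i,j\le r+1}$ is invertible, and fix them there.

Write $a$, $w$ and $u$ for the parameters of the last unit. In Case 2, let $\Theta$ be a small interval about its bias $u_0$, and put $e(u)=0$. In Case 3, first move $u_0$ into $D$, let $\Theta$ be the intersection of $D$ with such an interval, and put $e(u)=\tau'(u)$. For $u\in\Theta$, let

$$T_u(x)=a\sum_{i=0}^r\sigma^{(i)}(u)\frac{(wx)^i}{i!}+a\,e(u)\frac{(wx)^{r+1}}{(r+1)!}.$$

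By invertibility, there are coefficients $\alpha_j(u)$, continuous and vanishing at $u_0$, such that

$$\alpha_0(u)+\sum_{j=1}^{r+1}\alpha_j(u)\sigma(w_jx+b_j)=T_{u_0}(x)-T_u(x)+o(x^{r+1}),$$

uniformly on $\Theta$. Add these coefficients to $a_0,\dots,a_{r+1}$. For a fixed function $g$, the output becomes

$$g_u(x)=g(x)+\frac{a(wx)^{r+1}}{(r+1)!}\big(\rho(u,wx)-e(u)+o(1)\big).\tag{3}$$

In Case 2, $(*)$ shows that for small $x$ the bracket in (3) takes values close to $\alpha$, and values close to $\beta$, on each of finitely many given subintervals. These are therefore split.

In Case 3, the bracket tends to $0$ for each fixed $u\in D$, by Taylor's theorem. On the other hand, every subinterval $O$ satisfies

$$\liminf_{y\to0}\ \sup_{u\in D\cap O}|\rho(u,y)-\tau'(u)|>0.\tag{4}$$

Otherwise some sequence $\rho(\cdot,y_i)$ with $y_i\to0$ would converge uniformly on the dense set $D\cap O$, and hence uniformly on $O$. Its limit would be continuous, and (2) would make $\tau$ continuously differentiable on $O$. Given finitely many sets $D\cap O$, choose $c>0$ with $2c$ smaller than all the corresponding quantities (4). For small $x$, the bracket takes absolute values both below and above $c$ on each set. The sets are split.

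In all cases, Lemma 4 contradicts the finiteness of $\operatorname{Pdim}(z)$. □

To deduce Theorem 3(i), take an interval on no subinterval of which $\sigma$ is $C^{k-1}$. Let $r\le k-2$ be greatest such that $\sigma$ is $C^r$ on some subinterval $J$, and apply Proposition 5.

## 4 Bounding the Dimension with Collisions

We now reduce the question of sufficiency to counting the solutions of equations. The method of this section is that of Warren [22], in the form used by Karpinski and Macintyre [13].

Fix an architecture. A *type* consists of an integer $1\le l\le p$ and, for each $i\le l$, a choice either of a coordinate of $\theta$ or of the symbol $f$. There are finitely many types. Given inputs $x_1,\dots,x_l$, let $g_i(\theta)$ be the chosen coordinate, or $f(x_i,\theta)$, as the case may be. For $\mu\in\mathbb R^l$, put

$$\Phi(\theta,\mu)=\Big(g_1(\theta),\dots,g_l(\theta),\ \sum_{i=1}^l\mu_i\nabla g_i(\theta)\Big)\in\mathbb R^{l+p}.$$

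An *$N$-collision* consists of a type, inputs $x_i$, and $N$ distinct points $(\theta^a,\mu^a)$ at which $\Phi$ has a common value and an invertible derivative. It is *within $\delta$* of $z=(x,\theta)$ if every $x_i$, $\theta^a$ and $\mu^a$ is at distance less than $\delta$ from $x$, $\theta$ and $0$ respectively. We say that $N$-collisions *accumulate* at $z$ if there is one within $\delta$ of $z$ for every $\delta>0$. The set of such $z$ is closed.

**Lemma 6** *Suppose that $f$ is $C^{p+1}$ near $z$ and that $N$-collisions do not accumulate at $z$. Then $\operatorname{Pdim}(z)\le d(N,p)$, where $d(N,p)$ is the largest $m$ with $2^m\le N(2m+2p+1)^p$.*

**Proof:** Multiplying all the $\mu^a$ by the same non-zero constant turns a collision into another collision. Hence there are a neighbourhood $I$ of $x$ and an open cube $W$ about $\theta$, on whose product $f$ is $C^{p+1}$, such that no $N$-collision has all its inputs in $I$ and all its $\theta^a$ in $W$.

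Suppose that $\mathcal H(I,W)$ shatters $x_1,\dots,x_m$ with thresholds $t_i$. Choose levels $t_i^-<t_i<t_i^+$ and a closed box $Q\subset W$. For $s\in\{-1,1\}^m$, let $K_s$ consist of the $\theta\in Q$ with $f(x_i,\theta)\ge t_i^+$ whenever $s_i=1$, and $f(x_i,\theta)\le t_i^-$ whenever $s_i=-1$. These compact sets are disjoint. They are all non-empty if the levels are close to the $t_i$ and $Q$ nearly fills $W$.

Altogether there are $2m+2p$ constraints, each comparing a function $g_\nu$ with a level $c_\nu$, and the vector $c$ of levels may vary in an open set. For a set $S$ of constraints, let $c_S$ denote its levels and $\Phi_S$ the corresponding map. By the theorems of Sard and Fubini, we can choose $c$ and a non-zero $\xi\in\mathbb R^p$ such that, for every non-empty $S$, the vector $c_S$ is a regular value of $(g_\nu)_{\nu\in S}$ and, if $|S|\le p$, the vector $(c_S,\xi)$ is a regular value of $\Phi_S$.

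Minimise $\langle\xi,\theta\rangle$ on $K_s$, and let $S$ be the set of constraints which hold with equality at a minimiser. Their gradients are independent, so $1\le|S|\le p$, and Lagrange's rule gives $\mu$ with $\Phi_S(\theta,\mu)=(c_S,\xi)$. For each $S$, this equation has fewer than $N$ solutions. There are at most $(2m+2p+1)^p$ possible sets $S$, and the $2^m$ minimisers are distinct. □

## 5 The Analytic Case

A *complex network* with architecture $\mathcal N$ uses at unit $j$ a holomorphic function $\sigma_j:D_j\to\mathbb C$, where $D_j$ is an open disc or the whole plane. Different units may use different functions. Its domain consists of the complex points $z$ with $u_j\in D_j$ for all $j$. In the coordinates $(v,u)$, this is $\mathbb C^{n+p-k}\times\prod_jD_j$. Collisions are defined as before, with complex variables. This section proves the following result, which is the source of the uniformity in Theorem 2.

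**Proposition 7** *For each architecture there is an $N$ such that, in every complex network with that architecture, the points at which $N$-collisions accumulate form a nowhere dense set.*

We require three standard results.

- **(F1)** If a real-analytic map is defined near a compact cube, then the numbers of connected components of its fibres in the cube are bounded [7, 21].
- **(F2)** Let $E_1,\dots,E_a,B$ be convergent complex power series in variables $\zeta$. Then $B$ vanishes on the common zeros of the $E_i$ near $0$ if and only if a power of $B$ lies in the ideal which they generate in $\mathbb C[[\zeta]]$. This is Rückert's Nullstellensatz, together with the faithful flatness of the formal power series over the convergent ones [6].
- **(F3)** In a differentially finitely generated algebra over a differential field of characteristic zero, every radical differential ideal is the smallest such ideal containing some finite set. This is the Ritt–Raudenbush basis theorem [12].

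We also need a specialisation lemma. It is a form of Hironaka's division argument; compare [3].

**Lemma 8** *Let $R$ be a subring of $\mathbb C$, and let $E_1,\dots,E_a,B\in R[[\zeta]]$. If $B$ lies in the ideal generated by the $E_i$ in $\mathbb C[[\zeta]]$, then for some non-zero $g\in R$ it lies in the ideal which they generate in $R[1/g][[\zeta]]$.*

**Proof:** Order the monomials by degree, breaking ties lexicographically. The *initial monomial* of a non-zero series is the least which occurs in it. By Dickson's lemma, the initial monomials of members of the complex ideal are the multiples of finitely many of them, say $m_1,\dots,m_t$.

The requirement that $\sum h_iE_i$ have initial term $m_s$, with coefficient $1$, is a finite linear system over $R$ in the coefficients of the $h_i$. It is soluble over $\mathbb C$, and therefore over the fraction field of $R$. Clearing denominators gives a series $G_s$, in the ideal generated over $R[[\zeta]]$, with initial term $g_sm_s$ and $g_s\ne0$. Put $g=\prod g_s$.

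The initial term of $B$ can be cancelled by subtracting a monomial multiple of some $G_s$, with coefficient in $R[1/g]$. The difference still belongs to the complex ideal and has coefficients in $R[1/g]$. If it is not zero, its initial monomial is larger, and we repeat the step. Either the process stops or the degrees of the multipliers tend to infinity, so it converges to the required expression for $B$. □

**Proof of Proposition 7:** Let $F$ be the field generated over $\mathbb Q$ by the coefficients of the $A_j$. Consider the countable polynomial ring

$$\mathcal R=F[v,\,u,\,Y_{j,i}:1\le j\le k,\ i\ge0],$$

with the derivations $\partial_j=\partial/\partial u_j+\sum_iY_{j,i+1}\,\partial/\partial Y_{j,i}$. A point of a complex network gives an $F$-homomorphism $\mathcal R\to\mathbb C$, in which $Y_{j,i}$ is sent to $\sigma_j^{(i)}(u_j)$. Conversely, an $F$-homomorphism $\phi$ arises in this way if each series $\sum_i\phi(Y_{j,i})t^i/i!$ has positive radius of convergence. We then call $\phi$ *convergent*.

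Suppose that the proposition is false. Then for each $N$ there is a complex network in which $N$-collisions accumulate throughout a non-empty open set.

*Step 1: a limiting ideal.* Since $\mathcal R$ is countable, this open set contains a point $z_N$ at which the only members of $\mathcal R$ that vanish are those vanishing throughout the domain. Let $\phi_N$ be the corresponding homomorphism. Its kernel $\mathfrak p_N$ is prime and is stable under every $\partial_j$.

Pass to a subsequence along which each member of $\mathcal R$ is either eventually inside $\mathfrak p_N$ or eventually outside it. The members which are eventually inside form a prime ideal $\mathfrak p$, again stable under every $\partial_j$. Applying (F3) with the derivation $\sum_j\partial_j$, we find that $\mathfrak p\subseteq\mathfrak p_N$ for all large $N$ in the subsequence.

*Step 2: there is a convergent $\phi$ with kernel $\mathfrak p$.* This is a version of Seidenberg's embedding theorem [19], and we give a direct proof. Inside the fraction field of $\mathcal R/\mathfrak p$, put $K_0=F(v,u)$ and $K_j=K_{j-1}(Y_{j,0},Y_{j,1},\dots)$. Embed $K_0$ in $\mathbb C$ over $F$, and extend the embedding to each $K_j$ in turn.

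If the $Y_{j,i}$ are algebraically independent over $K_{j-1}$, send them to numbers of modulus at most $1$ which are algebraically independent over its image. The $j$th series then converges.

Otherwise, let $i$ be least such that $Y_{j,i}$ is algebraic over $K_{j-1}(Y_{j,0},\dots,Y_{j,i-1})$. All the generators of $K_{j-1}$ other than $u_j$ are annihilated by $\partial_j$. Applying $\partial_j$ to the minimal equation of $Y_{j,i}$ therefore gives

$$Y_{j,i+1}=H(u_j,Y_{j,0},\dots,Y_{j,i}),$$

where $H$ is rational, its coefficients lie in $K_{j-1}$ and are annihilated by $\partial_j$, and its denominator is non-zero at this argument. The later $Y_{j,i'}$ are obtained by differentiating this equation. Extend the embedding in any way. The images of $Y_{j,0},Y_{j,1},\dots$ are then the successive derivatives of the holomorphic solution of a non-singular initial value problem, so the $j$th series again converges.

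*Step 3: specialisation.* Let $z_\phi$ be the point of a complex network given by $\phi$. The $N$ points of a collision are isolated points in a fibre of the analytic map

$$(x_1,\dots,x_l,\theta,\mu)\mapsto(x_1,\dots,x_l,\Phi).$$

By (F1), there is an $N_0$ such that $N_0$-collisions do not accumulate at $z_\phi$.

Fix a type, and let $\zeta$ list the displacements $x_i-x$, $\theta^a-\theta$ and $\mu^a$, for $a\le N_0$, from a point $(x,\theta)$. By the chain rule, the Taylor coefficients of $f$ are given by members of $\mathcal R$ which are the same for all complex networks. Hence there are finitely many series $E_i,B_s\in\mathcal R[[\zeta]]$ such that, at any point of any complex network, a small $\zeta$ describes a collision exactly when all the $E_i$ vanish and some $B_s$ does not. The $E_i$ express equality of the values of $\Phi$. Each $B_s$ is the product of the $N_0$ Jacobian determinants and of one coordinate difference for each pair of the $N_0$ points.

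By (F2), a power of each $\phi(B_s)$ lies in the ideal generated by the $\phi(E_i)$ in $\mathbb C[[\zeta]]$. Put $R=\phi(\mathcal R)\cong\mathcal R/\mathfrak p$. By Lemma 8, these relations, for all types, hold over $R[1/g]$ for a single non-zero $g\in R$. By Step 1, for large $N$ the map $\phi_N$ factors through $R$ and does not annihilate $g$. It therefore extends to $R[1/g]$.

Applying this extension to the relations, and using (F2) again, we find that $N_0$-collisions do not accumulate at $z_N$. For $N\ge N_0$, this contradicts the choice of $z_N$. □

## 6 The Smooth Case

A collision involves only finitely many values of $\sigma$, $\sigma'$ and $\sigma''$, so it survives when $\sigma$ is replaced by an interpolating polynomial. Interpolation of this kind was used by Grigoriev and Yakovenko [9] to study generic smooth maps. Here we use it to show that persistent collisions force $\sigma$ to satisfy an analytic differential equation. We first record why that is restrictive.

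**Lemma 9** *Let $\mathcal J\subseteq\{1,\dots,k\}$. For each $j\in\mathcal J$, suppose that $\sigma$ is $C^M$ on an open interval $J_j$ and is analytic on no subinterval of it. For real $(v,u)$ with $u_j\in J_j$ for these $j$, put*

$$\Gamma(v,u)=\Big(v,\,u,\,\big(\sigma^{(i)}(u_j)\big)_{j\in\mathcal J,\ 0\le i\le M}\Big).$$

*Let $O$ be a non-empty open set of such $(v,u)$. If $G$ is holomorphic on a polydisc containing $\Gamma(O)$ and $G\circ\Gamma=0$ on $O$, then $G\equiv0$.*

**Proof:** Order the variables with $(v,u)$ first, followed by the derivatives, unit by unit and in increasing order. Choose a counterexample $(O,G)$ in which the last variable $\zeta$ on which $G$ depends comes as early as possible. A holomorphic function which vanishes on a real open set is zero, so $\zeta$ is the variable standing for some $\sigma^{(i)}(u_j)$.

If every derivative of $G$ with respect to $\zeta$ vanished on $\Gamma(O)$, then fixing $\zeta$ at a suitable value would give an earlier counterexample. Replacing $G$ by one of these derivatives, we may thus assume that $G\circ\Gamma=0$ on $O$ and that $\partial G/\partial\zeta\ne0$ at some point of $\Gamma(O)$.

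Apply the implicit function theorem there, and fix all the real variables except $u_j$. On some interval we obtain

$$\sigma^{(i)}(u)=H\big(u,\sigma(u),\dots,\sigma^{(i-1)}(u)\big)$$

with $H$ analytic. It follows that $\sigma$ is analytic on that interval, a contradiction. □

The next result completes the proof of Theorem 2, with $d(\mathcal N)=d(N,p)$.

**Proposition 10** *Let $N$ be as in Proposition 7. If $\sigma$ is generically smooth, then the points with $\operatorname{Pdim}(z)\le d(N,p)$ are dense.*

**Proof:** Suppose that $\operatorname{Pdim}(z)>d(N,p)$ throughout a non-empty open set $O$, and put $M=3pN$. Shrinking $O$, we may assume that it has the form $V\times J_1\times\dots\times J_k$ in the coordinates $(v,u)$, and that $\sigma$ is $C^M$ on each $J_j$. We may also assume that each unit is of one of two kinds. Either $\sigma$ is analytic on no subinterval of $J_j$, in which case we put $j\in\mathcal J$ and $D_j=\mathbb C$, or its restriction to $J_j$ extends holomorphically to a disc $D_j$. By Lemma 6, $N$-collisions accumulate at every point of $O$.

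For a tuple $P=(P_j)_{j\in\mathcal J}$ of complex polynomials of degree at most $M$, let $f_P$ be the complex network which uses $P_j$ for $j\in\mathcal J$ and the extensions of $\sigma$ at the other units. Let $\Omega$ be the set of pairs $(z,P)$ with $z$ in the domain of $f_P$. The map

$$(z,P)\mapsto\Big(v,\,u,\,\big(P_j^{(i)}(u_j)\big)_{j\in\mathcal J,\ 0\le i\le M}\Big)\tag{5}$$

is a biholomorphism from $\Omega$ onto a product of discs and planes. Indeed, its inverse recovers the $P_j$ by Taylor's formula and then recovers the biases. In particular, $\Omega$ is connected.

Let $Z$ consist of the $(z,P)\in\Omega$ such that, for every $\delta>0$, some $f_{P'}$ with $P'$ within $\delta$ of $P$ has an $N$-collision within $\delta$ of $z$. We establish three properties of $Z$.

*First, $Z$ is an analytic subset of $\Omega$.* Fix a type, and consider the open set of tuples $(P,(x_i)_i,(\theta^a,\mu^a)_a)$ for which $f_P$ is defined at every $(x_i,\theta^a)$. The collisions form a difference of two analytic subsets of this open set. The closure of such a difference is analytic [5, Chapter 1]. Take its inverse image under the holomorphic map which sets every $x_i=x$, $\theta^a=\theta$ and $\mu^a=0$. The union of these inverse images over the finitely many types is $Z$.

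*Secondly, $Z\ne\Omega$.* Let $U_s$ be the set of $(z,P)\in\Omega$ for which $f_P$ has an $N$-collision within $1/s$ of $z$. Solutions with invertible derivative persist under small changes of $P$, so $U_s$ is open. If $Z=\Omega$, then every $U_s$ is dense, and $\bigcap_sU_s$ is comeagre. By the Kuratowski–Ulam theorem, there is then a $P$ for which $N$-collisions of $f_P$ accumulate at a comeagre set of points in some ball. This contradicts Proposition 7.

*Thirdly, $(z,T(z))\in Z$ for every $z\in O$,* where $T_j(z)$ is the Taylor polynomial of degree $M$ of $\sigma$ at $u_j(z)$. Take an $N$-collision of the original network within $\delta$ of $z$. It involves at most $pN$ pairs $(x_i,\theta^a)$, and hence at most $pN$ values of $u_j$. These tend to $u_j(z)$ as $\delta\to0$. Form a list of $M+1$ nodes by taking each distinct value three times and filling the remaining places with $u_j(z)$. Let $P'_j$ be the Hermite interpolant of $\sigma$ at these nodes.

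Divided differences of order at most $M$ of a $C^M$ function are continuous in the nodes. Newton's interpolation formula thus shows that $P'\to T(z)$ as $\delta\to0$. By induction through the units, $f_{P'}$ and $f$ have the same values, and the same first and second derivatives, at all the pairs $(x_i,\theta^a)$. These determine $\Phi$ and its derivative, so the collision is also a collision of $f_{P'}$. This proves the third property.

A proper analytic subset of a connected complex manifold lies, near each point, in the zero set of a holomorphic function $G\not\equiv0$. In the coordinates (5), the pair $(z,T(z))$ is $\Gamma(v,u)$. Hence $G\circ\Gamma$ vanishes on a non-empty open set, contradicting Lemma 9. □

## 7 Networks with One Input

With one input, Rolle's theorem gives an explicit bound, and the network structure is not needed.

**Proposition 11** *Let $f(x,\theta)$ be any $C^{p+1}$ function on an open subset of $\mathbb R\times\mathbb R^p$. Then $\operatorname{Pdim}(z)\le p$ on a dense open subset.*

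**Proof:** Put $F_i=\partial^if/\partial x^i$ for $0\le i\le p$. Given a non-empty open subset, let $s\le p$ be greatest such that $\nabla_\theta F_0,\dots,\nabla_\theta F_{s-1}$ are independent at one of its points. Near that point they remain independent, and $\nabla_\theta F_s$ lies in their span.

Complete $(x,F_0,\dots,F_{s-1})$ to a system of $C^1$ local coordinates. Then $F_s$ is a $C^1$ function of $(x,F_0,\dots,F_{s-1})$ alone. On a small box $I\times W$, every difference $y=f(\cdot,\theta)-f(\cdot,\theta')$ therefore satisfies

$$|y^{(s)}|\le L\sum_{i<s}|y^{(i)}|$$

for a constant $L$. Shrink $I$ so that its length $\ell$ satisfies $\ell\le1$ and $Ls\ell<1$.

If $s+1$ points were shattered, the two alternating sign patterns would give a non-zero $y$ with $s$ zeros in $I$. By Rolle's theorem, each $y^{(i)}$ with $i<s$ would have a zero, so that $\|y^{(i)}\|_\infty\le\ell\|y^{(s)}\|_\infty$. The displayed inequality would then force $y=0$. □

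If $\sigma$ is generically $C^{p+1}$, the coordinates $(v,u)$ show that $f$ is $C^{p+1}$ on a dense open set. Theorem 3(ii) follows.

Even with one input and one unit, the exceptional set in Theorem 2 cannot be removed, nor taken to be null.

**Proposition 12** *There is a $C^\infty$ activation function for which $\operatorname{Pdim}(z)=\infty$ on a set of points of $\mathcal S_1$ of positive Lebesgue measure.*

**Proof:** Take a Cantor set $C$ of positive measure, and let $c_1,c_2,\dots$ be the midpoints of its bounded gaps. In the $\nu$th gap, place a compactly supported $C^\infty$ function which equals

$$\varepsilon_\nu\, e^{-1/(u-c_\nu)^2}\sin\frac1{u-c_\nu}$$

near $c_\nu$. If the $\varepsilon_\nu>0$ decrease fast enough, the sum $\sigma$ is $C^\infty$.

Consider a point with $u_1=c_\nu$ and $a_1w_1\ne0$, and translate its input to $0$. Let $w_1$ alone vary. For small $x\neq0$, the sign of $(f-a_0)/a_1$ is that of $\sin(1/(w_1x))$, and both signs occur on any given interval of values of $w_1$ once $x$ is small enough. By Lemma 4, $\operatorname{Pdim}(z)=\infty$. The set of points with this property is closed, so it includes every point with $u_1\in C$. □

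## 8 The Restricted Problem: $\mathcal C=\mathcal H$

Infinite pseudo-dimension does not in general prevent a class from validly generalising itself [1, Proposition 16]. For networks, however, smoothness remains necessary when the target is computed by the network. The proof uses finite differences, in the manner of Boas and Widder [4]; their theorem is applied to definable functions in [11, 15].

**Proposition 13** *Suppose that the continuous function $\sigma$ is not generically $C^r$, and let $k=r+2$. Then, for some $B$, the class $\mathcal H=\mathcal H([0,1],[-B,B]^{3k+1})$ computed by $\mathcal S_k$ does not validly generalise $\mathcal H$ from approximate interpolation.*

**Proof:** Let $J$ be a bounded open interval on no subinterval of which $\sigma$ is $C^r$, and put

$$\Delta_b(x)=\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(jx+b).$$

As $x\downarrow0$, the function $b\mapsto\Delta_b(x)/x^k$ tends to $\sigma^{(k)}$ in the sense of distributions. Suppose that it were non-negative on a subinterval $O$ for a sequence $x\downarrow0$. Then $\sigma^{(k)}$ would be a non-negative measure on $O$, so that $\sigma^{(k-2)}$ would be convex, and hence continuous. This is excluded, and so is the opposite sign.

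For all small $x>0$, therefore, $\Delta_b(x)$ takes both strict signs as $b$ ranges over $O$. The nested construction of Lemma 4 now gives, for every $m$, points $x_1,\dots,x_m\in(0,1]$ on which the functions $\Delta_b$ with $b\in J$ realise all sign patterns.

Fix $\eta\in(0,1]$ and $B=\max(k,\sup_{b\in J}|b|)$. For a sufficiently small $\lambda>0$, all the functions $h_b=\eta+\lambda\Delta_b$ are positive and belong to $\mathcal H$, the term $j=0$ being absorbed into $a_0$. The sets $\{x:|h_b(x)|\ge\eta\}$ thus have infinite VC-dimension. Since the zero function belongs to $\mathcal H$, this is incompatible with valid generalisation of $\mathcal H$, by Theorem 3 of [1]. □

The separation between learnability and restricted valid generalisation was exhibited in [1] using the class of all $1$-Lipschitz functions. Proposition 13 shows that it occurs for a finitely parametrised network whenever the activation is continuous and not generically smooth.

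## 9 Conclusions

For continuous activation functions, generic smoothness is necessary and sufficient for all feedforward networks with separate biases to generalise generically. When it holds, the local sample length on a dense open set has a bound which does not depend on the activation. The necessity also applies globally: any theorem giving finite pseudo-dimension for all networks with bounded weights and inputs can apply to a continuous activation only if that activation is generically smooth.

We have not characterised the activations for which the pseudo-dimension is finite on every bounded set of inputs and parameters, and Proposition 12 shows that smoothness alone cannot do so. It also remains open whether $d(\mathcal N)$ can be bounded by a polynomial in the size of the architecture, and whether the sufficiency in Theorem 2 extends to shared biases.
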